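# Best-Match Tokens: Information Limits of TSketches on Long Noisy Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

TSketches, proposed by Zuo et al., shorten a time series of length $N$ to the $K$ subsequences that best match $K$ prototypes. However, it is not known how much class information these tokens keep. Each token wins a search over the whole series, so it could be worth far more than one subsequence. We study this question for binary classification and for every tokenizer that selects $K$ best-scoring windows of length at most $m$, with overlap and adaptivity allowed. (1) When the length-$m$ patches of the series are independent, we determine the largest attainable Bhattacharyya distance up to universal constants, for every pair of classes and all $N,K,m$. (2) For signals that differ by at most a fixed $\Delta$ per window, in unit white Gaussian noise, the Bayes error is at least $\exp(-(1+o(1))K\Delta\sqrt{2\log(N/Km)})$ as $N/(Km)\to\infty$. TSketches attain this rate on suitable signals. (3) For fixed prototypes and stationary ergodic signals in such noise, the token values reduce in the limit to $K$ independent exponential variables, so their error does not vanish as $N$ grows. In contrast, for i.i.d. samples, the routing counts that the TSketch search discards give exponentially small error whenever the two classes are routed differently.

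## 1 Introduction

Transformers are expensive on long time series because attention is quadratic in the number of tokens. Zuo et al. [17] address this with *TSketches*. They learn $K$ prototypes and represent a series by the subsequence that best matches each one. Their search procedure, TSketcher, comes with a stated recall bound that improves with $N/K$, and they argue that a fixed token budget can serve arbitrarily long series.

Recall measures whether the intended subsequence was found. It leaves a more basic question open: **how much can any classifier learn from $K$ best matches as the series grows?** A best match reveals its own values, and it also reveals that every other subsequence lost. It is not clear what this second kind of information is worth.

**Challenges:** ① Sliding windows overlap. The known analyses of selected observations, in distributed detection [4, 15], extreme value theory [9] and differential privacy [5, 12], treat independent candidates. ② A useful limit must cover every vocabulary, encoder and approximate search, including a search in which one token depends on earlier ones.

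**Our approach:** We treat all these procedures as *best-match tokenizers*. We reduce the class information in each patch of the series to one biased bit. Although the search scans all $N$ positions, we show that it can be simulated by reading at most six bits per token on average. A second argument, which splices a series from one class into a series from the other, gives an exact leading constant under Gaussian noise. Table 1 shows the outcome on a simple task.

**Table 1: Distinguishing two constant levels in unit white Gaussian noise. The levels differ by $\Delta$ in norm per window, $K,m,\Delta$ are fixed, and $N\to\infty$.**

| Input to the classifier | $\log(1/\text{Bayes error})$ |
|---|---|
| Raw series | $\sim N\Delta^2/(8m)$ |
| TSketch values, fixed prototypes | bounded |
| Any $K$ best-match tokens | $\le(1+o(1))K\Delta\sqrt{2\log N}$ |
| Routing counts, two suitable prototypes | $\ge(1-o(1))N\Delta^2/(16m)$ |

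Our main contributions are as follows:

- For any two classes with independent patches, we characterize the best $K$-token Bhattacharyya distance within a factor of 50 (Theorem 3.3). Sliding windows and arbitrary adaptive searches gain at most this factor over a threshold rule on disjoint patches.
- Under white Gaussian noise, with a fixed bound $\Delta$ on the signal difference per window and $K=o(N/m)$, we find the exact leading term of the best possible error exponent (Theorem 4.2). We also bound the information for weak signals and for Gaussian classes that differ in spectrum (Corollary 4.4).
- For a fixed vocabulary and stationary ergodic signals in regular i.i.d. noise, we compute the limiting information in the token values (Theorem 4.5).
- For i.i.d. samples, we show that TSketcher's routing counts escape these limits (Proposition 4.6).

**Organization.** Section 2 gives the background. Section 3 proves the general characterization, and Section 4 evaluates TSketches on signal models. Section 5 reviews related work, and Section 6 concludes.

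## 2 Background

In this section, we fix the terminology. All logarithms are natural.

**Windows and patches.** A time series is $X=(x_1,\dots,x_N)$. A *window* is an interval $I$ of at most $m$ timestamps, and $X_I$ is its subsequence. We cut $X$ into $n=\lceil N/m\rceil$ consecutive *patches* $Y_1,\dots,Y_n$ of length $m$, the last possibly shorter. Every window meets at most two patches.

### 2.1 TSketches and TSketcher

Given prototypes $P_1,\dots,P_K$, the exact TSketch $s_i$ is the subsequence nearest to $P_i$. TSketcher [17] approximates it in three steps. ① Each subsequence is routed to the candidate set of its nearest prototype. ② A prototype with an empty set borrows the set of the nearest prototype with a nonempty one. ③ Each prototype returns the nearest member of its set.

### 2.2 Measuring Class Information

The series belongs to one of two equally likely classes $c\in\{0,1\}$. If a statistic $S$ has class densities $p^0,p^1$, its *Bayes error* and *Bhattacharyya distance* are

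$$\mathrm{Err}(S)=\tfrac12\int\min(p^0,p^1),\qquad B(S)=-\log\int\sqrt{p^0p^1}.$$

No classifier that sees only $S$ has error below $\mathrm{Err}(S)$. The two quantities satisfy [10]

$$\tfrac14e^{-2B(S)}\le \mathrm{Err}(S)\le\tfrac12e^{-B(S)}.\tag{1}$$

Processing a statistic cannot increase $B$ or decrease $\mathrm{Err}$, and $B$ is additive over independent observations. If $V$ has class densities $q^0,q^1$, then factoring the joint densities gives

$$e^{-B(V,S)}=\int\sqrt{q^0(v)q^1(v)}\;e^{-B(S\mid V=v)}\,dv.\tag{2}$$

When $V$ has the same law in both classes, $B(S)\le\mathbb E\,B(S\mid V)$ and $\mathrm{Err}(S)\ge\mathbb E\,\mathrm{Err}(S\mid V)$. We may therefore condition on such variables, including independent training data.

Throughout, we write

$$\rho(t)=\log\cosh(t/2).$$

This function is even and $\frac12$-Lipschitz, and $\sqrt{1+t^2/4}-1\le\rho(t)\le t^2/8$. The ratio $\rho(t)/t^2$ decreases for $t>0$, so $\rho(2t)\le4\rho(t)$.

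**Problem statement.** Given two classes and $N,K,m$, determine how large $B$ and how small $\mathrm{Err}$ can be for $K$ tokens obtained by best-match search. □

## 3 The Information in Best-Match Tokens

In this section, we define the class of tokenizers, bound their information when each patch carries bounded evidence, and then remove that restriction.

### 3.1 Best-Match Tokenizers

**Definition 1 (Best-match tokenizer).** *A best-match tokenizer runs for $K$ rounds. Round $i$ gives each window a measurable cost $\kappa_i(I,X_I)\in[-\infty,\infty]$ and outputs a pair $(I,X_I)$ of least cost. Ties are broken by a fixed order on windows. The function $\kappa_i$ may depend on earlier outputs. We write $S$ for the list of $K$ outputs.*

The costs may be designed with full knowledge of both class distributions. The definition covers Euclidean distance, DTW, per-window normalization and learned encoders. Shapelet distances [16] and globally max-pooled convolutions with receptive field $m$ are functions of such an $S$. Normalization by statistics of the whole series is not covered.

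**Lemma 3.1.** *Exact TSketch search and TSketcher are best-match tokenizers.*

*Proof.* Windows of unused lengths get cost $+\infty$. For exact search, the cost of a subsequence $T$ is $d=\mathrm{dist}(P_i,T)$.

For TSketcher, number the candidate sets $0,1,2,\dots$ in the order in which $P_i$ tries them, starting with its own. If $T$ is routed to set number $k$, give it cost $k+d/(1+d)$. The route depends only on $T$, and the minimizer is the nearest member of the first nonempty set. If $P_i$ may borrow a set that an earlier prototype itself borrowed, that set is identified by the earlier token, so the numbering is still allowed. □

### 3.2 Bounded Evidence per Patch

For the rest of Section 3, the patches are independent under each class. Patch $j$ has arbitrary class densities $p_j^0,p_j^1$ and log-likelihood ratio $\ell_j=\log(p_j^1/p_j^0)$. This includes every series with independent samples.

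**Theorem 3.2 (Length-independent bound).** *If the patches are independent and $|\ell_j|\le t$ for all $j$, then every best-match tokenizer satisfies*

$$B(S)\le6K\rho(t).$$

*Proof.* Assume $t>0$, since otherwise the classes coincide.

*Step 1: one bit per patch.* We use the randomized-response representation of Kairouz, Oh and Viswanath [11]. Put $\pi=e^t/(1+e^t)$ and

$$\nu_j^c=\frac{e^tp_j^c-p_j^{1-c}}{e^t-1}.$$

These are probability densities, and $p_j^c=\pi\nu_j^c+(1-\pi)\nu_j^{1-c}$.

Independently draw two versions $V_j^0\sim\nu_j^0$ and $V_j^1\sim\nu_j^1$ of each patch. Draw independent bits $b_j$, each equal to the class with probability $\pi$. Then $Y_j=V_j^{b_j}$ has the correct law. The collection $V$ has the same law in both classes, so we fix it. Now $S$ is a function of the bits.

*Step 2: a decision tree.* A *candidate* is a window together with values for the bits of the one or two patches that it meets. A candidate determines a subsequence and hence a cost. Call it *true* if its bit values are correct. Each window has exactly one true candidate.

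In each round, sort the candidates by cost and then by window order. The first true candidate is the tokenizer's output. To find it, go down the list and skip candidates contradicted by bits already read. Test every other candidate by reading its unread bits one at a time, stopping at a mismatch. The first successful test ends the round. Together, the $K$ rounds form a decision tree whose leaf determines $S$.

*Step 3: its depth on fair bits.* Suppose that the bits are independent and uniform. Given the past, a test with $0$, $1$ or $2$ unread bits reads $0$, $1$ or $3/2$ bits in expectation. It succeeds with probability $1$, $1/2$ or $1/4$, respectively. In each case, the expected number of reads is at most six times the success probability. Exactly $K$ tests succeed, so the depth $D$ satisfies $\mathbb E_{\rm fair}D\le6K$.

*Step 4: comparing the classes.* For a leaf of depth $D$, the geometric mean of its two class probabilities is

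$$(\pi(1-\pi))^{D/2}=2^{-D}e^{-D\rho(t)}.$$

Summing over leaves and applying Jensen's inequality,

$$e^{-B(S\mid V)}\ge\mathbb E_{\rm fair}\,e^{-D\rho(t)}\ge e^{-6K\rho(t)}.\qquad\square$$

Intuitively, the search cannot learn from many losing windows, because each informative test has a constant chance of ending the round.

**Example 1.** *Add independent noise of density $\frac12e^{-|x|}$ to two deterministic signals whose $\ell_1$ distance is at most $t$ on each patch. Then $|\ell_j|\le t$. By (1), every classifier on $K$ TSketches has error at least $\frac14e^{-12K\rho(t)}$, however long the series is.*

### 3.3 A Characterization for All Patch Distributions

For $t\ge0$, call patch $j$ *marked* if $|\ell_j(Y_j)|>t$. The *censored patch* $C_j^t$ equals $Y_j$ if the patch is marked, and a blank symbol otherwise. Define

$$\Gamma(t)=\sum_{j=1}^nB(C_j^t),\qquad \Psi_K=\sup_{t\ge0}\,\min\{K\rho(t),\,\Gamma(t)\}.$$

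Both quantities are computed from single patches.

**Theorem 3.3 (Value of $K$ tokens).** *For any two classes with independent patches, and all $N,K,m$,*

$$\tfrac12\Psi_K\le\sup_S B(S)\le25\,\Psi_K,$$

*where the supremum is over best-match tokenizers. Moreover, for every such tokenizer and every $t\ge0$,*

$$B(S)\le\Gamma(t)+24K\rho(t).\tag{3}$$

*Proof. Upper bound.* Condition on all the censored patches. The patches remain independent, and a marked patch becomes the same constant in both classes. For a blank patch, the density ratio lies in $[e^{-t},e^t]$, and so does the ratio of the two blank probabilities. Its conditional log-likelihood ratio is therefore at most $2t$ in absolute value. Theorem 3.2 and (2) give $B(S)\le\Gamma(t)+6K\rho(2t)$, which implies (3).

If $\Psi_K<\infty$, choose $t_0\ge0$ with $K\rho(t_0)=\Psi_K$. For $t>t_0$, the definition of $\Psi_K$ forces $\Gamma(t)\le\Psi_K$. Letting $t\downarrow t_0$ in (3) gives $B(S)\le25\Psi_K$.

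*Lower bound.* Fix $t$. Give cost $j$ to patch $j$ if it is marked and has not been output, and cost $+\infty$ to all other windows. Let $J$ be the index of the $K$-th marked patch, or $n$ if there are fewer than $K$. The outputs determine the stopped sequence $(C_1^t,\dots,C_J^t)$.

Let $\gamma_j$ be the geometric mean of the two laws of $C_j^t$, and put $\beta_j=B(C_j^t)$. Let $M_j$ be the indicator that patch $j$ is marked. Then

$$\int e^{\beta_j}\,d\gamma_j\le1,\qquad\int e^{\rho(t)M_j}\,d\gamma_j\le1.$$

The first inequality is the definition of $\beta_j$. If $\beta_j=\infty$, we replace it by an arbitrarily large number. The second holds because $(p_j^0+p_j^1)/2\ge e^{\rho(t)}\sqrt{p_j^0p_j^1}$ on marked values, while the AM–GM inequality handles the blank.

By Cauchy–Schwarz, each $e^{(\beta_j+\rho(t)M_j)/2}\gamma_j$ has mass at most one. Running these measures up to the stopping time $J$ also gives mass at most one. That is,

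$$\int\exp\Big(\tfrac12\sum_{j\le J}(\beta_j+\rho(t)M_j)\Big)\,d\gamma\le1,$$

where $\gamma$ is the geometric mean of the two laws of the stopped sequence. Every stopped sequence has $K$ marks or has $J=n$. The sum in the exponent is therefore at least $\min\{K\rho(t),\Gamma(t)\}$, and $B(S)$ is at least half of this minimum. □

Intuitively, a token at evidence level $t$ is worth $\rho(t)$, and $\Gamma(t)$ is the total evidence that the series supplies above that level. The best tokenizer raises $t$ until the supply runs out.

## 4 Evaluation on Signal Models

We now consider series that may be dependent and nonstationary. In Sections 4.1 and 4.2, class $c$ generates

$$X=Z^c+\xi,\tag{4}$$

where $\xi$ is standard white Gaussian noise. The signals $Z^0,Z^1$ are arbitrary random vectors, coupled in any way and independent of $\xi$. We assume $K\le n$ and put

$$L=\log(en/K)\ge1.$$

This is the regime of a fixed budget on a long series. The case study of [17] has $K=128$ and $n=21$, so it lies outside this regime.

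### 4.1 The Exact Error Exponent

The following lemma avoids the constant-factor loss of Theorem 3.3 when the selected evidence is large.

**Lemma 4.1 (Splicing).** *Cut the series into consecutive segments. Suppose that they are independent under each class and have finite log-likelihood ratios $\ell_j$. Let $X^0,X^1$ be independent series from the two classes. For every best-match tokenizer there are a random set $U$, consisting of the segments met by some $K$ windows, and random labels $b_j\in\{0,1\}$, such that*

$$\mathrm{Err}(S)\ge\tfrac12\exp\Big(-\mathbb E\sum_{j\in U}\big(|\ell_j(X_j^{b_j})|+\log2\big)\Big).$$

*Proof.* A *hybrid* takes each segment from either $X^0$ or $X^1$, as specified by its labels. Initially all hybrids are alive. We maintain that all live hybrids have the same earlier outputs, and hence the same current cost function.

In round $i$, choose a live hybrid $H$ and a window $I$ that minimize $\kappa_i(I,H_I)$. Break ties first by window order and then by a fixed order on labelings. Keep alive exactly those live hybrids whose labels agree with those of $H$ on the segments met by $I$. All of them output $(I,H_I)$. After $K$ rounds, labels $b$ have been fixed on a set $U$, and all other labels are free.

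For a series $x$, let $U(x)$ be the set of segments met by its tokens. Let $T(x)$ consist of $S(x)$ and the contents of those segments. All surviving hybrids have the same value $T^*$ of $T$.

Fix a set $U_0$ and labels $a$ on it. Let $H$ be the hybrid with labels $a$ on $U_0$ and label $0$ elsewhere. Relative to class $0$, its law has density $\prod_{j\in U_0:\,a_j=1}e^{\ell_j}$. On the event $(U,b)=(U_0,a)$, we have $T(H)=T^*$ and $U(H)=U_0$. Summing over $U_0$ and $a$ gives, for every event $E$,

$$\Pr[T^*\in E]\le\mathbb E_0\Big[\mathbf 1\{T(X)\in E\}\prod_{j\in U(X)}(1+e^{\ell_j})\Big].$$

The same inequality holds for class $1$ with $e^{-\ell_j}$ in place of $e^{\ell_j}$. Both products are at most $w=\prod_{j\in U(X)}2e^{|\ell_j|}$, which is a function of $T$. So both class laws of $T$ dominate the law of $T^*$ weighted by $1/w$. Hence

$$2\,\mathrm{Err}(S)\ge2\,\mathrm{Err}(T)\ge\mathbb E[1/w(T^*)],$$

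and Jensen's inequality finishes the proof. □

**Theorem 4.2 (Exact exponent).** *For each $\Delta>0$ there is a constant $C_\Delta$ such that the following hold in model (4), for all $N,m$ and $K\le n$.*

*(a) If almost surely $\|Z_I^1-Z_I^0\|_2\le\Delta$ for every window $I$, then every best-match tokenizer satisfies*

$$\log\frac1{\mathrm{Err}(S)}\le K\big(\Delta\sqrt{2L}+C_\Delta L^{1/4}\big).$$

*(b) There are deterministic signals satisfying this condition, and $K$ prototypes, for which both exact search and TSketcher, with Euclidean distance, achieve*

$$\log\frac1{\mathrm{Err}(S)}\ge K\big(\Delta\sqrt{2L}-C_\Delta L^{1/4}\big).$$

*Proof.* (a) Condition on the signals. Put $v=Z^1-Z^0$ and $r=\lceil L^{1/4}\rceil$.

Within each patch, form the running sum of the squared entries of $v$. Make a one-sample segment wherever this sum first reaches one of $\Delta^2/r,2\Delta^2/r,\dots,\Delta^2$. The remaining stretches form the other segments. Each patch has at most $3r$ segments. On every segment $j$ with more than one sample, the restriction $v_j$ of $v$ satisfies $\|v_j\|^2\le\Delta^2/r$.

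Call the set of segments met by a window a *run*. A run has at most $6r$ segments, and there are at most $18r^2n$ runs. Only the two end segments of a run can extend beyond the window, so on each run

$$\sum_j\|v_j\|^2\le D^2:=\Delta^2(1+2/r).$$

Let $\xi^b$ be the noise in $X^b$. Then $\ell_j(X_j^b)=\langle v_j,\xi_j^b\rangle\pm\|v_j\|^2/2$. For every run, labeling and choice of signs, form

$$G=\sum_j\pm\langle v_j,\xi_j^{b_j}\rangle.$$

This gives at most $18r^22^{12r}n\le e^{12r}n$ centered Gaussian variables, each of variance at most $D^2$.

The set $U$ in Lemma 4.1 is a union of at most $K$ distinct runs. With $y=\sqrt{2L+24r}$, it follows that

$$\sum_{j\in U}|\ell_j(X_j^{b_j})|\le K(D^2/2+Dy)+\sum_G(G-Dy)^+.$$

Since $\mathbb E(G-Dy)^+\le De^{-y^2/2}$, the last sum has mean at most $Dne^{-L}\le DK$. Lemma 4.1 now gives

$$\log\frac1{\mathrm{Err}(S)}\le\log2+K\big(Dy+D+D^2/2+6r\log2\big).$$

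Finally, $Dy=\Delta\sqrt{2L}\,(1+O(L^{-1/4}))$, which proves (a).

(b) By enlarging $C_\Delta$, we may assume that $L$ is large. Form $K$ groups of $h=\lfloor N/(Km)\rfloor$ full patches each, so that $\log h=L-O(1)$.

Put $u=m^{-1/2}(1,\dots,1)$ and $w_i=(im+1,\dots,im+m)$. For a large $R$, let $Z^0$ equal $R^2w_i$ on each patch of group $i$, and zero elsewhere. Obtain $Z^1$ by adding $\Delta/\sqrt m$ to every sample. Take the prototypes

$$P_i=R^2w_i+Ru.$$

Fix the noise and let $R\to\infty$. A patch of group $i$ has the form $R^2w_i+\eta$, and its squared distance to $P_i$ is

$$R^2-2R\langle u,\eta\rangle+\|\eta\|^2.$$

On every other length-$m$ window, $Z^0/R^2$ is an integer vector different from $w_i$. Such a window is at distance at least $R^2-R-O(1)$ from $P_i$.

Almost surely, for all large $R$, the best match is thus the patch of group $i$ that maximizes $\langle u,\eta\rangle$. This patch is at distance at least $R^2-R-O(1)$ from the other prototypes. It is therefore routed to $P_i$, and TSketcher also returns it. The tokens then reveal $c\Delta+M_i$, where the $M_i$ are independent maxima of $h$ standard Gaussians.

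Let $\bar\Phi$ be the standard Gaussian tail, and define $x$ by $h\bar\Phi(x)=L$. Then $x=\sqrt{2L}-o(1)$. Record for each token whether its revealed value exceeds $x+\Delta$. In the limit $R\to\infty$, this happens under class $0$ with probability

$$a\le h\bar\Phi(x+\Delta)\le Le^{-x\Delta}.$$

Under class $1$, it fails with probability $a'=(1-L/h)^h\le e^{-L}$.

Put $\alpha=1-L^{-1/4}$. Since $\min(p^0,p^1)\le(p^0)^\alpha(p^1)^{1-\alpha}$, these $K$ bits have limiting Bayes error at most $\frac12(a^\alpha+(a')^{1-\alpha})^K$. For some finite $R$, the error is at most twice this bound. The claim follows from

$$a^\alpha\le e^{-\Delta\sqrt{2L}+O_\Delta(L^{1/4})},\qquad (a')^{1-\alpha}\le e^{-L^{3/4}}.\qquad\square$$

For fixed $K$ and $\Delta$, the error therefore decays more slowly than every power of $N$, even if the prototypes are redesigned for each $N$.

### 4.2 Weak Signals and Spectral Differences

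Theorem 4.2 fixes $\Delta$. The next bound is uniform in the signal strength. Let $\Delta_j$ be the norm of $Z^1-Z^0$ on patch $j$.

**Theorem 4.3 (All signal strengths).** *In model (4) with $K\le n$, take any $\Delta>0$ and put $t=\Delta\sqrt{2L}+\Delta^2/2$. Every best-match tokenizer satisfies*

$$B(S)\le25K\rho(t)+\tfrac18\sum_j\mathbb E\big[\Delta_j^2\,\mathbf 1\{\Delta_j>\Delta\}\big].$$

*Proof.* Condition on the signals, so that (3) applies. A patch with $\Delta_j>\Delta$ contributes at most $B(Y_j)=\Delta_j^2/8$ to $\Gamma(t)$.

For any other patch, $\ell_j=\pm\Delta_j^2/2+\Delta_jG$ with $G$ standard Gaussian. The law of $|\ell_j|$ is the same in both classes. In particular, the two blank probabilities agree, and

$$1-e^{-B(C_j^t)}=\mathbb E\big[(1-e^{-\rho(\ell_j)})\mathbf 1\{|\ell_j|>t\}\big].$$

Put $y=\sqrt{2L}\ge\sqrt2$. If $|\ell_j|>t$, then $|G|>y$ and $|\ell_j|\le t|G|/y$. On this event, the integrand is at most $\min\{1,\rho(t)\}G^2/y^2$. Integration by parts and the usual Gaussian tail bound give

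$$\mathbb E[G^2\mathbf 1\{|G|>y\}]\le\sqrt{2/\pi}\,(y+1/y)e^{-L}\le y^2e^{-L}.$$

Hence $1-e^{-B(C_j^t)}\le\min\{1,\rho(t)\}e^{-L}\le1/e$, which gives $B(C_j^t)\le2\rho(t)e^{-L}$. These patches contribute at most $K\rho(t)$ in total. Apply (3) and average over the signals. □

**Corollary 4.4.** *Let $K\le n$. The following hold for every best-match tokenizer.*

*(a) If the signals in (4) are deterministic and $\Delta_j=\Delta>0$ for every patch, then*

$$\frac{B(S)}{B(X)}\le100\,\frac Kn\log\frac{en}K.$$

*(b) Suppose that the classes are centered Gaussian, with covariances $\Sigma_0,\Sigma_1\succeq\sigma^2I$ and $\|\Sigma_1-\Sigma_0\|_{\rm op}\le\varepsilon\sigma^2$, where $\sigma,\varepsilon>0$. Then*

$$B(S)\le26K\rho\big(\Delta\sqrt{2L}+\Delta^2/2\big),\qquad\text{where }\Delta=\varepsilon(\sqrt m+\sqrt{2L}).$$

The proof is in Appendix A.1. Part (a) shows that keeping a constant fraction of evenly spread information needs $K=\Omega(N/m)$ tokens. This is the same order as passing every patch to the transformer.

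Part (b) covers stationary Gaussian classes whose spectral densities are bounded above and away from zero. For such classes, with $K$ and $m$ fixed, it gives $B(S)=O(\log N)$. By (1), the error can decay at most polynomially in $N$.

### 4.3 A Fixed Vocabulary

The construction in Theorem 4.2(b) adapts its signals and prototypes to $N$. A reusable vocabulary on a stationary series keeps less information.

**Theorem 4.5 (Limit of TSketches).** *Under each class, let $X=Z+\xi$, where $Z$ is stationary and ergodic. Let $\xi$ be i.i.d., independent of $Z$, with a positive, bounded, uniformly continuous density. Let $F_c$ be the continuous density of a length-$m$ window under class $c$, and let $\omega$ be the volume of the unit ball in $\mathbb R^m$.*

*Fix distinct prototypes $P_1,\dots,P_K\in\mathbb R^m$, and use exact search or TSketcher with Euclidean distance. As $N\to\infty$, the vectors $N^{1/m}(s_i-P_i)$ converge jointly in total variation to independent vectors with densities*

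$$z\mapsto F_c(P_i)\exp\big(-F_c(P_i)\,\omega\|z\|^m\big).$$

*Consequently, the token values, without their positions, satisfy*

$$\lim_{N\to\infty}B(s_1,\dots,s_K)=\sum_{i=1}^K\rho\Big(\log\frac{F_1(P_i)}{F_0(P_i)}\Big).\tag{5}$$

The proof is in Appendix A.2. In the limit, the direction of $s_i-P_i$ is uniform in both classes, and $N\omega\|s_i-P_i\|^m$ is exponential with rate $F_c(P_i)$. A transformer on the token values can then do no better than the best classifier on the $K$ match distances.

**Example 2.** *Let the samples be i.i.d. $\mathcal N(\pm\Delta/(2\sqrt m),1)$, with the sign given by the class. The log-ratio in (5) is $\Delta\langle u,P_i\rangle$, where $u=m^{-1/2}(1,\dots,1)$. Draw the prototypes from $\mathcal N(0,I_m)$, as in the recall analysis of [17]. Since $\rho(t)\le t^2/8$, the limit (5) has mean at most $K\Delta^2/8$. This is the value of $K$ disjoint windows chosen without looking at the series.*

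### 4.4 A Case Study on Routing Counts

TSketcher's routing step produces one more statistic at no additional search cost: the sizes of its $K$ candidate sets. These counts are not best-match tokens.

**Proposition 4.6.** *Suppose that the samples are i.i.d. under each class. Let $q_c(i)>0$ be the probability that a length-$m$ window is routed to $P_i$, and put $\beta=-\log\sum_i\sqrt{q_0(i)q_1(i)}$. Then the routing counts have Bayes error at most $e^{-\beta(N-m+1)/m}$.*

*Proof.* Let $\Lambda$ be the sum, over all length-$m$ windows, of $\log(q_1/q_0)$ evaluated at the window's route. This is a linear function of the counts, and we classify by its sign.

Following Hoeffding [7], write $\Lambda=\Lambda_1+\dots+\Lambda_m$ according to the starting position modulo $m$. Each $\Lambda_k$ has independent terms. Markov's and Hölder's inequalities give

$$\Pr_0[\Lambda\ge0]\le\mathbb E_0e^{\Lambda/(2m)}\le\prod_k\big(\mathbb E_0e^{\Lambda_k/2}\big)^{1/m}=e^{-\beta(N-m+1)/m}.$$

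The other class is symmetric. □

For the classes in Example 2, take the two prototypes $\pm u$. A window is routed to the wrong one with probability $p=\bar\Phi(\Delta/2)$. The square $[-\Delta/2,\Delta/2]^2$ contains the disc of radius $\Delta/2$. Comparing their Gaussian measures gives $(1-2p)^2\ge1-e^{-\Delta^2/8}$, so

$$\beta=-\tfrac12\log\big(4p(1-p)\big)\ge\Delta^2/16.$$

The raw series has Bayes error $\bar\Phi(\frac\Delta2\sqrt{N/m})$. One count therefore keeps asymptotically at least half of the optimal error exponent, while any fixed number of TSketches keeps a vanishing fraction. This completes Table 1.

## 5 Related Work

In this section, we review work on time series tokens and on the information in selected observations.

### 5.1 Tokens for Time Series

Best-match features go back to shapelets [16]. Suehiro et al. [14] prove generalization bounds for shapelet classifiers, Zuo et al. [17] analyze search recall, and Hu et al. [8] study vocabulary size in tokenized forecasting. These works address different questions from the Bayes error of best-match tokens, for which we know of no earlier bound.

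Counting the winners of a competition between patterns is the basis of Hydra [6]. Proposition 4.6 is a standard concentration argument. The new point is its separation from every best-match tokenizer with a fixed budget.

### 5.2 Information in Selected Observations

The closest statistical work concerns independent observations. Censoring by likelihood ratio is due to Rago et al. [13], and our lower bound in Theorem 3.3 uses such a rule. Tay et al. [15] derive asymptotic error exponents for censoring networks. Blum and Sadler [3] order transmissions by likelihood ratio, and Braca et al. [4] show that one ordered transmission can give a consistent test. Janssen and Marohn [9] study the information in extreme order statistics. The exponential limit of nearest-neighbor volumes is classical for independent points [2]. Theorem 3.3 differs in holding at every length, for nonidentical patches and for adaptive searches over overlapping windows.

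In differential privacy, Qiao et al. [12] and Cohen and Lyu [5] bound the cost of one-shot selection by the number of released items, which anticipates the form of Theorem 3.2. Their candidates are randomized independently, and the basic overhead per item in [5] grows as $e^t+1$. Our theorem concerns Bayes error, a weaker guarantee than privacy. It allows candidates to share samples, grows only linearly for large $t$, and extends to a two-sided characterization for unbounded likelihood ratios.

For $m=1$ and finite alphabets, a round of Definition 1 is essentially an assignment query of Barceló et al. [1]. They simulate such queries by decision trees and answer them with a greedy adversary, in order to study exact computation by hard attention. Step 2 of Theorem 3.2 and the construction in Lemma 4.1 are probabilistic, overlapping-window counterparts of those arguments.

## 6 Conclusion

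We determined the class information in $K$ best-match tokens up to universal constants when the patches are independent. Under white Gaussian noise, with a fixed bound on the signal difference per window and $K=o(N/m)$, we found the exact leading term of the best possible error exponent. In these models, better recall cannot recover weak evidence spread over a long series, while routing counts can do so in our i.i.d. example.

The constants in Theorem 3.3 do not match, and our bound for spectral differences is one-sided. A characterization for general dependent series, and an empirical test of adding counts to TSketches, are left for future work.

## A Appendix

### A.1 Proof of Corollary 4.4

(a) The properties of $\rho$ give

$$\rho(\Delta\sqrt{2L}+\Delta^2/2)\le\Delta^2L/4+\Delta^2/4\le\Delta^2L/2.$$

Apply Theorem 4.3 and divide by $B(X)=n\Delta^2/8$.

(b) Rescale so that $\sigma^2=2$, and put $A_c=(\Sigma_c-I)^{1/2}\succeq I$. Model (4) holds with $Z^c=A_c\zeta$ for a common standard Gaussian vector $\zeta$.

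If $x$ is a unit eigenvector of $A_1-A_0$ with eigenvalue $\lambda$, then

$$x^\top(\Sigma_1-\Sigma_0)x=\lambda\,x^\top(A_1+A_0)x.$$

Thus $\|A_1-A_0\|_{\rm op}\le\varepsilon$. Each $\Delta_j$ is therefore stochastically dominated by $\varepsilon\chi$, where $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^m$.

Put $y=\sqrt{2L}$ and $a=\sqrt m+y\ge1+\sqrt2$, so that $\Delta=\varepsilon a$. Integrating the Gaussian concentration bound $\Pr[\chi>\sqrt m+s]\le e^{-s^2/2}$ gives

$$\mathbb E[\chi^2\mathbf 1\{\chi>a\}]\le e^{-L}(a^2+2a/y+2/y^2)\le2a^2e^{-L}.$$

The second term in Theorem 4.3 is thus at most $K\Delta^2/(4e)$. Also $1+t^2/4\ge(1+\Delta^2/4)^2$, so $\rho(t)\ge\Delta^2/4$. That term is therefore at most $K\rho(t)$. □

### A.2 Proof of Theorem 4.5

Fix a class, with window density $F$ and noise density $g$, and condition on $Z$. The samples are now independent. The window starting at $a$ has density

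$$G_a(w)=\prod_{k=1}^m g(w_k-Z_{a+k-1}).$$

These densities are uniformly bounded and equicontinuous. By the ergodic theorem, $N^{-1}\sum_aG_a(P_i)\to F(P_i)$ for all $i$, almost surely. Fix such a realization of $Z$.

Put $\delta=N^{-1/m}$, and fix $z_1,\dots,z_K\in\mathbb R^m$. Let $\mathcal D$ be the union of the closed balls with centers $P_i$ and radii $\delta\|z_i\|$. These balls are disjoint for large $N$. The probability $p_a$ that window $a$ lies in $\mathcal D$ is $O(1/N)$ uniformly in $a$, and

$$\sum_ap_a\to\mu:=\sum_iF(P_i)\,\omega\|z_i\|^m.$$

Divide the starting positions into stretches of length $\lceil\sqrt N\rceil$, separated by gaps of length $m$. Windows starting in the gaps hit $\mathcal D$ with total probability $O(N^{-1/2})$. Different stretches use disjoint samples. Each is hit with probability at most the sum of its $p_a$, which is $O(N^{-1/2})$. Therefore

$$\Pr[\text{no window lies in }\mathcal D]\ge e^{-\mu}-o(1).\tag{6}$$

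Next take starting positions $\tau_1,\dots,\tau_K$ that are pairwise at least $2m$ apart. Condition window $\tau_i$ to equal $P_i+\delta z_i$ for each $i$. Let $\pi_\tau$ be the conditional probability that no other window lies in $\mathcal D$.

At most $2mK$ other windows overlap the conditioned ones. Each contains an unconditioned sample, which must fall in one of $K$ intervals of length $O(\delta)$ for the window to lie in $\mathcal D$. These windows contribute probability $O(\delta)$. The remaining windows keep their original joint law. By (6), $\pi_\tau\ge e^{-\mu}-o(1)$ uniformly in $\tau$.

When no other window lies in $\mathcal D$, the conditioned windows are the unique best matches. The law of the rescaled exact tokens thus dominates the measure with density

$$f_N(z)=\sum_\tau\pi_\tau\prod_iN^{-1}G_{\tau_i}(P_i+\delta z_i).$$

Only $O(N^{K-1})$ tuples violate the spacing condition, so

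$$\liminf_{N\to\infty}f_N(z)\ge f(z):=e^{-\mu}\prod_iF(P_i).$$

Since $f$ integrates to one, dominated convergence gives $\int\min(f_N,f)\to1$. This proves convergence in total variation given $Z$. The limit does not depend on $Z$, so the convergence also holds unconditionally.

With probability tending to one, each exact token is closer to its own prototype than to any other. On that event, TSketcher returns the same tokens.

Finally, $\int\sqrt{p^0p^1}$ is continuous in total variation. Substituting $y=\omega\|z\|^m$, its limiting factor for token $i$ is

$$\int_0^\infty\sqrt{F_0(P_i)F_1(P_i)}\,e^{-y(F_0(P_i)+F_1(P_i))/2}\,dy=\frac{2\sqrt{F_0(P_i)F_1(P_i)}}{F_0(P_i)+F_1(P_i)}.$$

The negative logarithm of this factor is $\rho(\log(F_1(P_i)/F_0(P_i)))$. Summing over $i$ gives (5). □
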